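\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\CL}{C_{\mathrm{LS}}}
\newcommand{\CP}{C_{\mathrm{PI}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Log Sobolev inequalities and lattices]{Logarithmic Sobolev inequalities on quotients of Lie groups by lattices}
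\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a connected unimodular Lie group with a left-invariant hypoelliptic sub-Laplacian, and let $\Gamma$ be a discrete subgroup. We study the optimal logarithmic Sobolev and Poincar\'e constants of the heat kernel measure on $\Gamma\backslash G$, started at a fixed point, as functions of the time $t$. We prove that the Poincar\'e constant is bounded if and only if $\Gamma$ is a lattice, and that for every non-uniform lattice the logarithmic Sobolev constant has exact order $t$. For the canonical sub-Laplacian of a center-free semisimple group without compact factors, and for the associated noncompact locally symmetric spaces of finite volume, the latter constant is asymptotic to the Euclidean constant $4t$. The proofs rest on a two-sided heat kernel estimate in the cusps which is valid in every rank. For oriented hyperbolic manifolds of dimension two or three with finitely generated fundamental group, we show that the exponential growth rate of both constants on the frame bundle is the bottom of the spectrum.
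\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By the theorem of L.~Gross \cite{Gross1975}, the heat kernel measure of $e^{t\Delta}$ on a Euclidean space satisfies a logarithmic Sobolev inequality with the optimal constant $4t$. The same constant is admissible on a complete Riemannian manifold of nonnegative Ricci curvature. A negative lower bound on the curvature yields only a constant which grows exponentially with $t$, see \cite[Section 5.5]{BGL}.

For hypoelliptic heat kernels the inequality was proved on the Heisenberg group by H.-Q.~Li \cite{Li}, and recently on all connected Lie groups by F.~Baudoin and G.~Yang \cite{BY}. The constant given by \cite{BY} is linear in $t$ for groups of polynomial growth and exponential in general. M.~Gordina and L.~Luo \cite{GL}, extending \cite{Gross1992}, showed that each homogeneous space $H\backslash G$ inherits the inequality from $G$ with the same constant; see also \cite{BGS}. This bound does not see the isotropy group. A remark at the end of \cite[Section 3]{GL} leaves open whether it is optimal, and how the optimal constant varies with $H$.

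In this paper we take up that question for discrete isotropy groups $\Gamma$ in unimodular groups $G$, at large times. The optimal constants turn out to recognize the basic classes of discrete subgroups. Theorem~\ref{t.main} says that the Poincar\'e constant of the heat kernel measure stays bounded exactly when $\Gamma$ is a lattice, and that the logarithmic Sobolev constant has order $t$ for every non-uniform lattice. No assumption is made on the curvature, the rank, or the step of the horizontal distribution. For the canonical structure on a semisimple group, Theorem~\ref{t.sharp} finds the constant asymptotically, and it is the Euclidean one. For example, the optimal constant is $e^{t/4+o(t)}$ on $\mathrm{PSL}_2(\R)$ and $(4+o(1))t$ on $\mathrm{PSL}_2(\Z)\backslash\mathrm{PSL}_2(\R)$. Theorem~\ref{t.rate} describes the intermediate exponential rates for finitely generated torsion-free Fuchsian and Kleinian groups. Our constants depend on the group, the lattice and the starting point, and we make no claim of independence of the dimension.

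Time-uniform inequalities for the law of a diffusion are known for suitable confining drifts on $\R^n$, see e.g.\ \cite{MRW}. The time-uniform Poincar\'e constant has also been shown to control the width of the mixing window \cite{PS}. On a noncompact quotient of finite volume, the heat kernel measure is at no time a bounded perturbation of the invariant measure, and we need to know its shape throughout the cusps. Upper bounds for heat kernels of locally symmetric spaces in terms of Poincar\'e series are given in \cite{DM,Weber}. In Theorem~\ref{t.kernel} we prove a two-sided estimate: the heat kernel is comparable to the probability that the Iwasawa projection of the diffusion lies in a fixed cone. This cone is known from the work of A.~Mohammadi and A.~Salehi Golsefidy \cite{MS} on translates of horospheres. The estimate shows that the heat kernel essentially decreases along the rays of a Siegel set, and this leads to Hardy inequalities.

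Section~\ref{s.prelim} describes the setting. Section~\ref{s.general} states the results and proves the estimates common to all discrete subgroups. Lattices are treated in Section~\ref{s.lattices}, the asymptotic constant in Section~\ref{s.sharp}, and hyperbolic manifolds in Section~\ref{s.hyp}.

\section{Preliminaries}\label{s.prelim}

\subsection{Sub-Laplacians and heat kernel measures}

Let $G$ be a connected unimodular Lie group of positive dimension, and let $X_1,\dots,X_m$ be left-invariant vector fields which generate its Lie algebra. Recall that a group containing a lattice is unimodular. We write
\[
\nabla f=(X_1f,\dots,X_mf),\qquad L=\sum_i X_i^2,\qquad P_t=e^{tL}.
\]
The generator in \cite{GL} is $L/2$, which amounts to halving the time. Let $d$ be the Carnot--Carath\'eodory distance, $|g|=d(e,g)$ and $B_r=\{|g|<r\}$.

For a discrete subgroup $\Gamma$, all these objects descend to $M=\Gamma\backslash G$. The operator $L$ is symmetric for the measure $dx$ induced by Haar measure, and $dx$ is invariant under the right action of $G$. The group $\Gamma$ is a \emph{lattice} if $\vol M<\infty$, and a lattice is \emph{uniform} if $M$ is compact. Put $o=\Gamma e$ and $|x|=d(o,x)$. The heat kernel of $M$ is $p_t(\Gamma g,\Gamma h)=\sum_{\gamma}p^G_t(\gamma g,h)$, and we set
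\[
p_t=p_t(o,\cdot),\qquad d\mu_t=p_t\,dx,\qquad \E_t(f)=\int_M|\nabla f|^2d\mu_t .
\]
A change of the starting point amounts to conjugating $\Gamma$.

\begin{notation}
The letters $c,C$ denote positive constants which depend only on $G$, the vector fields and $\Gamma$. The symbol $\asymp$ means comparability up to such constants. We put $w_t(x)=1+|x|/t$.
\end{notation}

\begin{definition}
Let $G$ be semisimple with trivial center and no compact factors. Let $K$ be a maximal compact subgroup and $\mathfrak g=\mathfrak k\oplus\mathfrak p$ the Cartan decomposition. The sub-Laplacian is \emph{canonical} if the $X_i$ form an orthonormal basis of $\mathfrak p$ for a positive multiple of the Killing form.
\end{definition}

The canonical sub-Laplacian acts on right $K$-invariant functions as the Laplace--Beltrami operator of $G/K$.

\subsection{Logarithmic Sobolev and Poincar\'e inequalities}

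We denote by $\CL(t)$ and $\CP(t)$ the smallest constants such that
\[
\Ent_{\mu_t}(f^2)\leqslant \CL(t)\,\E_t(f),\qquad \Var_{\mu_t}(f)\leqslant \CP(t)\,\E_t(f)
\]
for $f\in C_c^\infty(M)$, where $\Ent_\mu(F)=\mu(F\log F)-\mu(F)\log\mu(F)$. By truncation and mollification, these and similar inequalities extend to locally $d$-Lipschitz $f$ with $f,|\nabla f|\in L^2(\mu_t)$.

We use the following facts from \cite[Chapter 5]{BGL}. One has $2\CP\leqslant\CL$, and both inequalities are stable under bounded changes of density. By Rothaus' lemma,
\begin{equation}\label{e.rothaus}
\Ent_{\mu_t}(f^2)\leqslant \theta_1\E_t(f)+\theta_2\,\mu_t(f^2)\ \text{ for all } f
\quad\Longrightarrow\quad \CL(t)\leqslant\theta_1+(\theta_2+2)\CP(t).
\end{equation}
By Herbst's argument, every $1$-Lipschitz function $F$ satisfies
\begin{equation}\label{e.herbst}
\mu_t\big(F\geqslant\mu_t(F)+r\big)\leqslant e^{-r^2/\CL(t)},\qquad r\geqslant0 .
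\end{equation}

\subsection{Heat kernel estimates on Lie groups}

We recall three facts from \cite{VSC}. Balls in $G$ have at most exponential volume growth. For $s$ in a compact subset of $(0,\infty)$, the function $p_s^G(e,g)$ and each of its horizontal derivatives are $O(e^{-c|g|^2})$. Finally,
\begin{equation}\label{e.localP}
\int_{B_r}\int_{B_r}|F(h)-F(h')|^2\,dh\,dh'\leqslant C_r\int_{B_{3r}}|\nabla F|^2dh .
\end{equation}
A ball of radius $r$ contains $O(e^{Cr})$ points of a given $\Gamma$-orbit. Hence for each fixed $y$ the Gaussian bounds pass to $p_s(y,\cdot)$ and its derivatives. They justify the integrations by parts below, and in particular
\begin{equation}\label{e.gauss}
p_1(x)\leqslant Ce^{-c|x|^2}.
\end{equation}

\begin{theorem}[Theorems 7.10 and B(b) in \cite{BY}]\label{t.BY}
There are constants $\delta_0\geqslant1$ and $C$ such that $u=p^G_t(g,\cdot)$ satisfies
\begin{equation}\label{e.LY}
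|\nabla\log u|^2\leqslant\delta_0\,\partial_t\log u+C(1+1/t),\qquad t>0 .
\end{equation}
Moreover, $|\nabla P_tf|\leqslant Ce^{Ct}P_t|\nabla f|$ for $f\in C_c^\infty(G)$ and $t>0$.
\end{theorem}

By the usual semigroup interpolation, the second assertion gives a logarithmic Sobolev inequality on $G$. It descends to $M$ by the main theorem of \cite{GL}, so that
\begin{equation}\label{e.short}
2\CP(t)\leqslant\CL(t)\leqslant Cte^{Ct},\qquad t>0 .
\end{equation}

After multiplication by $u$, inequality \eqref{e.LY} is convex in $u$. It therefore holds for $p_t(x,\cdot)$ on $M$, and for $P_tF$ with $F$ bounded and nonnegative. Integration along geodesics gives the Harnack inequality for all these solutions:
\begin{equation}\label{e.harnack}
u(s,x)\leqslant u(t,y)\exp\Big(C(t-s)+C\frac{d(x,y)^2}{t-s}\Big),\qquad \tfrac14\leqslant s<t .
\end{equation}
In particular,
\begin{equation}\label{e.lower}
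p_t(x)\geqslant e^{-Ct-C|x|^2/t},\qquad t\geqslant1 .
\end{equation}
Let $\kappa(y)=\sup_z p_{1/4}(y,z)$, so that $p_s(y,\cdot)\leqslant\kappa(y)$ for all $s\geqslant1/4$. For $r\geqslant1$ we integrate $p_{1/4}(y,z)\leqslant e^{Cr}p_{r+1/4}(y',z)$ over $y'\in B(y,r)$. This gives
\begin{equation}\label{e.kappa}
\kappa(y)\leqslant\frac{e^{Cr}}{\vol B(y,r)},\qquad\text{and hence}\qquad \kappa(y)\leqslant Ce^{C|y|}.
\end{equation}

\section{Logarithmic Sobolev inequalities on quotients by discrete subgroups}\label{s.general}

\subsection{Main results}

\begin{theorem}\label{t.main}
Let $G$ be a connected unimodular Lie group with a left-invariant sub-Laplacian as above, and let $\Gamma$ be a discrete subgroup.
\begin{enumerate}
\item If $\Gamma$ is a uniform lattice, then $\CP(t)\asymp\CL(t)\asymp1$ for $t\geqslant1$.
\item If $\Gamma$ is a non-uniform lattice, then $\CP(t)\asymp1$ for $t\geqslant1$, and
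\[
4t\leqslant\CL(t)\leqslant Ct\qquad\text{for all }t>0 .
\]
\item If $\Gamma$ is not a lattice, then $\limsup_{t\to\infty}\CP(t)/t\geqslant1$, and $\CL(t)\geqslant4t$ for all $t>0$.
\end{enumerate}
Thus $\Gamma$ is a lattice if and only if $\CP$ is bounded, and a uniform lattice if and only if $\CL$ is bounded.
\end{theorem}

Part (1) is an easy perturbation statement. The substance of the theorem lies in the upper bounds of part (2).

\begin{theorem}\label{t.sharp}
Let $G$ be a connected semisimple Lie group with trivial center and no compact factors, equipped with the canonical sub-Laplacian. For every non-uniform lattice $\Gamma$,
\[
\lim_{t\to\infty}\frac{\CL(t)}{4t}=1 .
\]
The same holds for the Riemannian heat kernel measure on $\Gamma\backslash G/K$.
\end{theorem}

Let $\lambda_0$ be the bottom of the spectrum of $-L$ on $L^2(M,dx)$.

\begin{theorem}\label{t.rate}
In the setting of Theorem~\ref{t.main}, $\limsup_{t\to\infty}t^{-1}\log\CL(t)\leqslant\lambda_0$. Suppose moreover that $G=\operatorname{Isom}^+(\mathbb H^n)$ with $n\in\{2,3\}$, that $L$ is canonical and normalized so that $\mathbb H^n$ has curvature $-1$, and that $\Gamma$ is finitely generated and torsion-free with critical exponent $\delta(\Gamma)$. Then
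\[
\lim_{t\to\infty}\frac{\log\CL(t)}t=\lim_{t\to\infty}\frac{\log\CP(t)}t=\lambda_0=\frac{(n-1)^2}4-\Big(\delta(\Gamma)-\frac{n-1}2\Big)_+^2 .
\]
\end{theorem}

For these groups, the constant inherited from $G$ has the correct exponential rate precisely when $\delta(\Gamma)\leqslant(n-1)/2$.

\subsection{The heat kernel at large times}

In the rest of this section $\Gamma$ is an arbitrary discrete subgroup. Bounds of the following kind, and their use in weighted inequalities, appear in \cite[Section 4]{BY}. We include a proof because we need constants which are uniform for large $t$.

\begin{lemma}\label{l.log}
For $t\geqslant1$ we have
\[
c\,w_t^2-C\leqslant\partial_t\log p_t\leqslant Cw_t^2,\qquad|\nabla\log p_t|\leqslant Cw_t .
\]
\end{lemma}

\begin{proof}
Fix $t\geqslant 1$ and $y\in M$, and put $E=\partial_t\log p_t(y)$. For $0<s<t$ let $\hat p_s=p_{t-s}(\cdot,y)$, and let $\beta_s=p_s\hat p_s\,dx/p_t(y)$ be the marginal of the bridge from $o$ to $y$. The semigroup property and integration by parts give
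\begin{equation}\label{e.bridge}
E=\int\frac{Lp_s}{p_s}\,d\beta_s=\int\frac{L\hat p_s}{\hat p_s}\,d\beta_s=-\int\nabla\log p_s\cdot\nabla\log\hat p_s\,d\beta_s .
\end{equation}
Put $J(s)=\int|\nabla\log p_s|^2d\beta_s$ and $\hat J(s)=\int|\nabla\log\hat p_s|^2d\beta_s$.

Since $(\partial_s-L)(p_s\log p_s)=-|\nabla p_s|^2/p_s$, the derivative of $\int\log p_s\,d\beta_s$ is $-J(s)$. Integrating this, and the analogous identity for $\hat p_s$, we obtain
\[
\int_{t/4}^tJ\,ds\leqslant\log\frac{\kappa(o)}{p_t(y)},\qquad\int_0^{3t/4}\hat J\,ds\leqslant\log\frac{\kappa(y)}{p_t(y)} .
\]
Both right sides are at most $Ctw_t(y)^2$ by \eqref{e.lower} and \eqref{e.kappa}. By \eqref{e.bridge}, $2|E|\leqslant J+\hat J$. Averaging over $[t/4,3t/4]$ gives $|E|\leqslant Cw_t(y)^2$. The gradient bound now follows from \eqref{e.LY}.

Next, $\partial_s(p_s\hat p_s)=\operatorname{div}(\hat p_s\nabla p_s-p_s\nabla\hat p_s)$. So the $1$-Lipschitz function $F=\min(|\cdot|,|y|)$ satisfies $|\frac d{ds}\beta_s(F)|\leqslant J^{1/2}+\hat J^{1/2}$. By \eqref{e.LY} and \eqref{e.bridge}, both $J(s)$ and $\hat J(t-s)$ are at most $\delta_0E+C(1+1/s)$. As $\beta_s$ goes from $\delta_o$ to $\delta_y$,
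\[
|y|\leqslant2\int_0^t\big(\delta_0E_++C+C/s\big)^{1/2}ds\leqslant Ct(1+E_+)^{1/2}.
\]
Since $E\geqslant-C$ by \eqref{e.LY}, this is the lower bound.
\end{proof}

\subsection{From the Poincar\'e inequality to the logarithmic Sobolev inequality}

Put $U_t=\log(\kappa/p_t)$.

\begin{lemma}\label{l.entropy}
For $t\geqslant1$ and $f\in C_c^\infty(M)$,
\begin{align}
\int f^2w_t^2\,d\mu_t&\leqslant C\big(\E_t(f)+\mu_t(f^2)\big),\label{e.U}\\
\Ent_{\mu_t}(f^2)&\leqslant\int f^2U_t\,d\mu_t+C\big(\E_t(f)+\mu_t(f^2)\big).\label{e.ent}
\end{align}
Consequently,
\begin{equation}\label{e.LSvsP}
\CL(t)\leqslant Ct\,(1+\CP(t)),\qquad t\geqslant1 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{l.log},
\[
\int f^2(cw_t^2-C)\,d\mu_t\leqslant\int f^2Lp_t\,dx=-2\int f\,\nabla f\cdot\nabla p_t\,dx\leqslant C\int|f|w_t|\nabla f|\,d\mu_t .
\]
Young's inequality gives \eqref{e.U}.

Assume $\mu_t(f^2)=1$. Put $\psi=f\sqrt{p_t}$ and $u_s=P_s(\psi^2)+\varepsilon$. Then
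\[
\frac d{ds}\int\psi^2\log u_s\,dx=\int\big(\psi^2|\nabla\log u_s|^2-2\psi\,\nabla\psi\cdot\nabla\log u_s\big)dx\geqslant-\int|\nabla\psi|^2dx .
\]
We integrate over $0\leqslant s\leqslant1$, use $u_1\leqslant\kappa+\varepsilon$, and let $\varepsilon\to0$. The result is
\[
\int\psi^2\log\psi^2\,dx\leqslant\int\psi^2\log\kappa\,dx+\int|\nabla\psi|^2dx .
\]
The last integral is at most $2\E_t(f)+C\int f^2w_t^2d\mu_t$, so \eqref{e.ent} follows from \eqref{e.U}. Finally, $U_t\leqslant Ctw_t^2$ by \eqref{e.lower} and \eqref{e.kappa}. Thus \eqref{e.LSvsP} follows from \eqref{e.U}, \eqref{e.ent} and \eqref{e.rothaus}.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{p.lower}
\textup{(a)} We have $\CP(t)\geqslant c$ for $t\geqslant1$.

\textup{(b)} If $M$ is noncompact, then $\CL(t)\geqslant4t$ for all $t>0$.

\textup{(c)} If $\vol M=\infty$, then $\limsup_{t\to\infty}\CP(t)/t\geqslant1$.
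\end{proposition}

\begin{proof}
(a) Fix a nonconstant $f\in C_c^\infty(M)$. By Lemma~\ref{l.log}, $p_t\asymp p_t(o)$ on a fixed ball containing its support. Hence $\Var_{\mu_t}(f)\geqslant cp_t(o)$ and $\E_t(f)\leqslant Cp_t(o)$.

(b) Fix $t,\varepsilon>0$. The Freidlin--Wentzell lower bound \cite[Section 5.6]{DZ}, applied to finitely many balls of radius $\varepsilon/2$, shows that for all small $s$
\[
\inf_{|g|\leqslant1+\varepsilon}\int_{B(g,\varepsilon)}p^G_s(e,h)\,dh\geqslant\exp\Big(-\frac{(1+2\varepsilon)^2}{4s}\Big).
\]
For a large integer $j$ choose $x\in M$ with $|x|=j$, and lift a minimizing path from $o$ to $x$. We obtain $g_0=e,g_1,\dots,g_j$ with $d(g_{i-1},g_i)\leqslant1$ and $\Gamma g_j=x$. We require the diffusion on $G$ to lie in $B(g_i,\varepsilon)$ at time $it/j$ for every $i$. The Markov property gives
\[
\mu_t(|\cdot|\geqslant j-\varepsilon)\geqslant\exp\big(-(1+2\varepsilon)^2j^2/4t\big).
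\]
Compare this with \eqref{e.herbst}, let $j\to\infty$, and then let $\varepsilon\to0$.

(c) Suppose that $\CP(t)\leqslant\theta t$ for all large $t$, with $\theta<1$. Put
\[
\bar p=\frac{p_t+p_{t+1}}2,\qquad f=\frac{p_t-p_{t+1}}{p_t+p_{t+1}},\qquad V(t)=\int f^2\bar p\,dx<1 .
\]
Both $\bar p$ and $f\bar p$ solve the heat equation, so $V'=-2\int|\nabla f|^2\bar p\,dx$. Also $\mu_t(f)=V$ and $\mu_{t+1}(f)=-V$. Therefore, for large $t$,
\[
V(1-V)=\tfrac12\big(\Var_{\mu_t}(f)+\Var_{\mu_{t+1}}(f)\big)\leqslant-\tfrac12\theta(t+1)V' .
\]
It follows that $V(t)=O(t^{-2/\theta})$. Hence $\|p_j-p_{j+1}\|_{L^1}\leqslant2V(j)^{1/2}$ is summable, and $p_j$ converges in $L^1(dx)$ to a probability density. On the other hand, $L$ has trivial kernel in $L^2(dx)$ because the volume is infinite. So $\|p_j\|_{L^2}\to0$ by the spectral theorem, a contradiction.
\end{proof}

This proves part (3) of Theorem~\ref{t.main} and the lower bounds in parts (1) and (2). If $M$ is compact, Lemma~\ref{l.log} gives $p_t\asymp1\asymp p_1$ for $t\geqslant1$. Part (1) then follows from \eqref{e.short} at time $1$.

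\section{Non-uniform lattices}\label{s.lattices}

\subsection{Reduction theory}

Let $\Gamma$ be a non-uniform lattice in $G$. Divide $G$ by its largest connected amenable normal subgroup, and then by the center of the quotient. We obtain a semisimple group $S$ with trivial center and no compact factors. The image $\Lambda$ of $\Gamma$ is a lattice in $S$, and $\Gamma$ meets the kernel of $G\to S$ in a uniform lattice, see \cite[Chapters V and VIII]{Rag} and \cite{Geng}. Thus
\[
\pi:M\longrightarrow M'=\Lambda\backslash S
\]
is a fibration with compact fibers. We equip $S$ with the images of the $X_i$, and denote by $p'_t$ the heat kernel of $M'$ started at $\pi(o)$. Horizontal paths lift from $M'$ to $M$, and the fiber through $o$ is compact. Hence
\begin{equation}\label{e.fiber}
|\pi(x)|\leqslant|x|\leqslant|\pi(x)|+C .
\end{equation}

\begin{definition}
We call $\Lambda$ \emph{standard} if $S=\prod S_i$ and $\Lambda=\prod\Lambda_i$, where each factor is of one of three types: $\Lambda_i$ is uniform in $S_i$; or $\Lambda_i$ is non-uniform and $S_i$ has real rank one; or $S_i=\mathbf G(\R)^0$ for an isotropic semisimple $\Q$-group $\mathbf G$ and $\Lambda_i\subset\mathbf G(\Q)$ is arithmetic.
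\end{definition}

By Margulis' arithmeticity theorem \cite{Margulis}, $\Lambda$ has a standard subgroup of finite index. Replacing $\Gamma$ by a subgroup of finite index cannot decrease $\CL$ or $\CP$, since test functions pull back. \emph{In proving upper bounds we may therefore assume that $\Lambda$ is standard}, and we do so in this section and the next.

We recall reduction theory from \cite{Borel}, \cite[Section III.2]{BJ} and \cite{GR}. Fix a maximal compact subgroup $K\subset S$ with Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$. There is a finite family of parabolic subgroups $Q$, which we call \emph{cusps}. Their factors in the three cases above are the whole group, stabilizers of parabolic fixed points, and minimal $\Q$-parabolic subgroups.

Write the Langlands decomposition of a cusp (the rational one in arithmetic factors) as $Q=Q^1A$. Here $A=\exp\fa$ with $\fa\subset\mathfrak p$, and $Q^1$ contains the unipotent radical $N$. We identify $\fa$ with its dual by a fixed positive multiple of the Killing form. Let $\Sigma$ be the set of simple roots determined by $N$, let $(\varpi_\alpha)_{\alpha\in\Sigma}$ be the dual basis, and let $\rho$ be half the sum of the positive roots with multiplicities. The closed chamber and its polar cone are
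\[
\cD=\sum_{\alpha\in\Sigma}\R_+\varpi_\alpha,\qquad
\cC=-\sum_{\alpha\in\Sigma}\R_+\alpha=\{a:\langle\varpi_\alpha,a\rangle\leqslant0\text{ for all }\alpha\}.
\]
Distinct simple roots have nonpositive inner product. Moreover $\rho\in\cD\subset-\cC$, and $\langle\rho,a\rangle\geqslant\sigma|a|$ on $\cD$ for some $\sigma>0$.

For $I\subset\Sigma$, let $Q_I\supset Q$ be the parabolic subgroup with split component $\fa_I=I^\perp$, and let $N_I$ be its unipotent radical. With $Q^\alpha=Q_{\Sigma\setminus\{\alpha\}}$ we have $Q_I=\bigcap_{\alpha\notin I}Q^\alpha$. The lattice $\Lambda$ meets $Q^1$ and each $N_I$ in a uniform lattice.

For each cusp there are a compact set $\omega\subset Q^1$ and a vector $a_0\in\fa$ with the following property. Put
\[
g(u,a,k)=u\exp(a-a_0)k,\qquad\fS=g(\omega\times\cD\times K).
\]
Then the Siegel sets $\fS$ cover $M'$ with bounded multiplicity, and for $\phi\geqslant0$
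\begin{equation}\label{e.siegel}
\int_{M'}\phi\,dx\asymp\sum_Q\int_\omega\int_\cD\int_K\phi\big(\Lambda g(u,a,k)\big)\,e^{-2\langle\rho,a\rangle}\,dk\,da\,du .
\end{equation}
Every $g\in S$ equals $g(u,a,k)$ for some $u\in Q^1$, $k\in K$ and a unique $a=a(g)\in\fa$. The function $a(\cdot)$ is Lipschitz and left $Q^1$-invariant. For $a\in\cD$, conjugation by $\exp(-a)$ does not expand $Q^1$. Hence, for $u,u'$ in a fixed compact subset of $Q^1$,
\begin{equation}\label{e.diam}
d\big(g(u,a,k),g(u',a',k')\big)\leqslant C(1+|a-a'|),\qquad a,a'\in\cD .
\end{equation}

The next lemma collects facts which are familiar to specialists; compare \cite{MS} for part (c).

\begin{lemma}\label{l.red}
Each cusp has the following properties.
\begin{enumerate}
\item[(a)] $\dist(a(g),\cC)\leqslant C(1+|\Lambda g|)$ for all $g\in S$.
\item[(b)] Let $\alpha\in\Sigma$, $g\in\fS$ and $\gamma\in\Lambda$ satisfy $d(g,\gamma g)<c\langle\alpha,a(g)\rangle-C$. Then $\gamma\in Q^\alpha$, and $\langle\varpi_\alpha,a(\cdot)\rangle$ is invariant under left translation by $\gamma$.
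\item[(c)] There is a compact set $\mathcal K\subset M'$ such that, whenever $a(g)\in\cC$, the set of $n\in(\Lambda\cap N)\backslash N$ with $\Lambda ng\in\mathcal K$ has Haar probability at least $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The distance $d$ is quasi-isometric to a left-invariant Riemannian product distance, so we may treat each factor separately. There is nothing to prove for a uniform factor.

In rank one, a sufficiently deep horoball misses the orbit of the base point, and it is disjoint from its translates by elements of $\Lambda\setminus Q^1$. As $a(\cdot)$ is Lipschitz, this gives (a) and (b). Part (c) is clear for bounded $a(g)$. As $a(g)\to\infty$ in $\cC$, it follows from the equidistribution of expanding horospheres \cite{KM96}.

Now consider an arithmetic factor. Fix $\alpha$. Let $v$ be a rational generator of the top exterior power of the Lie algebra of the unipotent radical of $Q^\alpha$. Let $W\subset\bigwedge\mathfrak s$ be the representation generated by $v$. We give it a $K$-invariant norm and a $\Lambda$-stable lattice $W_\Z\ni v$. The stabilizer of $\R v$ is $Q^\alpha$. The group $Q^1$ fixes $v$ up to sign, and the weight $\chi$ of $v$ is a positive multiple of $\varpi_\alpha$. Thus
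\begin{equation}\label{e.height}
\|g^{-1}v\|=\mathrm{const}\cdot e^{-\langle\chi,a(g)\rangle},\qquad g\in S .
\end{equation}
Write $g=\gamma h$ with $\gamma\in\Lambda$ and $|h|=|\Lambda g|$. Since $\gamma^{-1}v\in W_\Z\setminus\{0\}$, we get $\|g^{-1}v\|\geqslant ce^{-C|h|}$. So $\langle\varpi_\alpha,a(g)\rangle\leqslant C(1+|h|)$ for every $\alpha$, which is (a).

Each weight of $W/\R v$ has the form $\chi-\alpha-\beta$, where $\beta$ is a nonnegative combination of simple roots. If $\gamma\notin Q^\alpha$, the image of $\gamma^{-1}v$ in $W/\R v$ is a nonzero lattice vector. For $g\in\fS$ this gives
\[
\|g^{-1}\gamma^{-1}v\|\geqslant c\,e^{\langle\alpha,a(g)\rangle}\|g^{-1}v\| .
\]
The left side is at most $Ce^{Cd(g,\gamma g)}\|g^{-1}v\|$. So the hypothesis of (b), with suitable constants, forces $\gamma\in Q^\alpha$. Then $\gamma v=\pm v$, and \eqref{e.height} gives the invariance.

For (c), recall that $\Lambda\cap Q^1$ is uniform in $Q^1$, and that $A$ is conjugate under $N$ to the identity component of a maximal $\Q$-split torus. Up to a bounded right translation, we may thus assume that $g=\exp a$ with $a\in\cC$ and that the weight spaces of $\fa$ are rational. Fix a $\Lambda$-stable lattice $\mathfrak s_\Z\subset\mathfrak s_\Q$ and a ball $\mathcal B$ in the Lie algebra of $N$. Put
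\[
\Phi(Y)=\Ad\big(\exp(-a)\exp(-Y)\big),\qquad Y\in\mathcal B .
\]
This is a polynomial map whose degree is bounded independently of $a$. For such maps, the quantitative nondivergence theorem \cite[Theorem 5.2]{KM98} says the following. If $\sup_{\mathcal B}\|\Phi(Y)\xi\|\geqslant c$ for all nonzero $\xi\in\bigwedge^j\mathfrak s_\Z$ and all $j$, then for at least half of the $Y\in\mathcal B$ the lattice $\Phi(Y)\mathfrak s_\Z$ has no nonzero vector shorter than a constant $c'>0$. Here $c'$ depends only on $c$, the degree and the dimensions. By Mahler's criterion this conclusion implies (c).

To check the hypothesis, note that the span of $N\xi$ contains a nonzero $N$-fixed vector. The weights of $\fa$ on $N$-fixed vectors are dominant. Hence for some weight $\chi'\in\cD$ the $\chi'$-component of $\exp(-Y)\xi$ is a nonzero polynomial in $Y$. In fixed rational bases its coefficients have bounded denominators, so its supremum on $\mathcal B$ is at least $c$. The element $\exp(-a)$ multiplies this component by $e^{-\langle\chi',a\rangle}\geqslant1$.
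\end{proof}

Since $\dist(a,\cC)=|a|$ on $\cD$, part (a) together with \eqref{e.fiber} and \eqref{e.diam} gives
\begin{equation}\label{e.dist}
1+|x|\asymp1+|a(g)|\qquad\text{if }\pi(x)=\Lambda g,\ g\in\fS .
\end{equation}

\subsection{The heat kernel in the cusps}

Let $Z_t$ be the diffusion on $S$ with generator $L$, started at the identity. For a fixed cusp we define
\[
h_t(g)=\mathbb P\big(a(gZ_t)\in\cC\big),\qquad g\in S .
\]

\begin{theorem}\label{t.kernel}
Let $\Gamma$ be a non-uniform lattice whose image $\Lambda$ is standard. There are $t_0,C\geqslant1$ such that for $t\geqslant t_0$, $g\in\fS$ and $x\in\pi^{-1}(\Lambda g)$,
\[
\big|\log p_t(x)-\log h_t(g)\big|\leqslant C\Big(1+\frac{|a(g)|}t\Big)^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{e.dist}, the right side is comparable to $w_t(x)^2$.

We first compare $M$ with $M'$. By \eqref{e.gauss}, \eqref{e.lower} and \eqref{e.fiber}, for a large fixed $T$ we have $p_1\leqslant Cp'_T\circ\pi$ and $p_1'\circ\pi\leqslant Cp_T$. Apply $P_{t-1}$ to both inequalities, and remove the time shift by Lemma~\ref{l.log} on $M$ and on $M'$. This gives $|\log p_t-\log p'_t\circ\pi|\leqslant Cw_t^2$.

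Next consider the constant term
\[
q_t(g)=\int_{(\Lambda\cap N)\backslash N}p'_t(\Lambda ng)\,dn,\qquad g\in S,
\]
where $dn$ is the Haar probability. Left translations commute with the semigroup, so $q_{t+1}=P_tq_1$. By Lemma~\ref{l.red}(c), $q_1\geqslant c$ on $\{a(\cdot)\in\cC\}$. Hence $q_{t+1}\geqslant c\,h_t$.

For the opposite bound put $r(g)=\dist(a(g),\cC)$. By Lemma~\ref{l.red}(a) and \eqref{e.gauss}, $q_1\leqslant Ce^{-cr^2}$ on $S$. Changing only the $\fa$-coordinate of $g$, we find $g'$ with $d(g,g')\leqslant C(1+r(g))$ and $a(g'B_1)\subset\cC$. Then $h_1(g')\geqslant c$, and \eqref{e.harnack} gives
\[
h_T(g)\geqslant c_T\exp\big(-Cr(g)^2/(T-1)\big).
\]
For $T$ large and fixed we conclude that $q_1\leqslant Ch_T$ on $S$. Applying the semigroup, we have shown that
\[
c\,q_{t+1-T}\leqslant h_t\leqslant Cq_{t+1},\qquad t\geqslant T .
\]

Finally let $g\in\fS$. By \eqref{e.diam}, all points $\Lambda ng$ lie within a bounded distance of $\Lambda g$. Lemma~\ref{l.log} then gives $|\log q_{t+s}(g)-\log p'_t(\Lambda g)|\leqslant Cw_t(x)^2$ for $|s|\leqslant T$ and $t\geqslant2T$. The theorem follows.
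\end{proof}

For $g=g(u,a,k)$, the law of $a(gZ_t)-a$ depends only on $k$ and $t$. Since $\cC-\cD\subset\cC$, it follows that
\begin{equation}\label{e.mono}
h_t\big(g(u,a+a',k)\big)\leqslant h_t\big(g(u,a,k)\big),\qquad a'\in\cD .
\end{equation}
This monotonicity holds for every sub-Laplacian, and it is all that we use about $h_t$ in the next proof.

\subsection{The uniform Poincar\'e inequality}

\begin{proposition}\label{p.poincare}
If $\Gamma$ is a non-uniform lattice, then $\sup_{t>0}\CP(t)<\infty$.
\end{proposition}

\begin{proof}
By \eqref{e.short} we may assume $t\geqslant t_0$. For $f\in C_c^\infty(M)$ and a large fixed radius $r_0$, put
\[
\bar f(x)=\frac1{\vol B_1}\int_{B_1}f(xh)\,dh,\qquad D(x)=\int_{B_{r_0}}|\nabla f|^2(xh)\,dh .
\]

\emph{Step 1: reduction to $|x|\leqslant Rt$.} Apply \eqref{e.U} to $F=f-\bar f(o)$. For a large fixed $R$, the part of $\mu_t(F^2)$ coming from $\{|x|>Rt\}$ is absorbed by the left side. So
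\[
\Var_{\mu_t}(f)\leqslant\mu_t(F^2)\leqslant C\E_t(f)+C\int_{|x|\leqslant Rt}F^2d\mu_t .
\]
For each fixed $R'$, Lemma~\ref{l.log} gives $p_t(xh)\asymp p_t(x)$ when $|x|\leqslant R't$ and $|h|\leqslant r_0$. We join $e$ to each $h\in B_1$ by a horizontal path and use the right invariance of $dx$. This yields
\begin{equation}\label{e.smooth}
\int_{|x|\leqslant R't}\big((f-\bar f)^2+D\big)\,d\mu_t+p_t(o)D(o)\leqslant C_{R'}\E_t(f).
\end{equation}
It remains to bound the integral of $(\bar f-\bar f(o))^2$ over $\{|x|\leqslant Rt\}$.

\emph{Step 2: coordinates on $M$.} Let $\tilde g\in G$ lift $g\in S$. Right translation by $\tilde g$ carries the invariant probability of the compact fiber through $o$ to that of the fiber over $\Lambda g$. Choose a linear lift $a\mapsto\tilde a$ of $\fa$ to the Lie algebra of $G$, and bounded Borel lifts of $\omega\exp(-a_0)$ and of $K$. Then \eqref{e.siegel} becomes
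\begin{equation}\label{e.siegelM}
\int_M\phi\,dx\asymp\sum_Q\iint\!\!\int_\cD\phi\big(z\exp(\tilde a)k\big)\,e^{-2\langle\rho,a\rangle}\,da\,d\nu_Q(z)\,d\nu'(k),
\end{equation}
where $\nu_Q$ and $\nu'$ are compactly supported probability measures on $M$ and on $G$.

\emph{Step 3: a Hardy inequality on rays.} Fix $Q$, $z$, $k$ and a unit vector $\theta\in\cD$. With $\ell=\dim\fa$, put
\[
x(r)=z\exp(r\tilde\theta)k,\qquad m(r)=p_t(x(r))\,e^{-2r\langle\rho,\theta\rangle}r^{\ell-1}.
\]
By \eqref{e.dist} there are constants $R_1,R_2$ such that $|x(r)|\leqslant Rt$ implies $r\leqslant R_1t$, and $r\leqslant R_1t$ implies $|x(r)|\leqslant R_2t$. Theorem~\ref{t.kernel} and \eqref{e.mono} give $p_t(x(r))\leqslant Cp_t(x(s))$ for $0\leqslant s\leqslant r\leqslant R_1t$. Therefore
\begin{equation}\label{e.weight}
\int_0^{R_1t}m\,dr\leqslant Cp_t(o),\qquad m(r)\leqslant Ce^{-\frac32\sigma(r-s)}m(s)\quad(1\leqslant s\leqslant r\leqslant R_1t).
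\end{equation}

We have $|x(0)|\leqslant C$ and $d(x(r),x(s))\leqslant C(1+|r-s|)$. If $r_0$ is large enough, \eqref{e.localP} gives
\[
|\bar f(x(r))-\bar f(x(r-1))|^2\leqslant CD(x(s))\qquad\text{for }s\in[r-1,r],
\]
as well as $|\bar f(x(r))-\bar f(o)|^2\leqslant CD(o)$ for $r\leqslant2$. Summing over unit steps and applying the Cauchy--Schwarz inequality with an exponential weight, we get
\[
|\bar f(x(r))-\bar f(o)|^2\leqslant CD(o)+C\int_1^{\max(r,1)}e^{\sigma(r-s)}D(x(s))\,ds .
\]
By \eqref{e.weight} and Fubini's theorem,
\[
\int_0^{R_1t}|\bar f(x(r))-\bar f(o)|^2m(r)\,dr\leqslant Cp_t(o)D(o)+C\int_0^{R_1t}D(x(s))\,m(s)\,ds .
\]
Integrate in $\theta$, $z$ and $k$, and sum over the cusps. By \eqref{e.siegelM} and \eqref{e.smooth} with $R'=R_2$, we obtain $\int_{|x|\leqslant Rt}(\bar f-\bar f(o))^2d\mu_t\leqslant C\E_t(f)$.
\end{proof}

Together with \eqref{e.LSvsP}, and with \eqref{e.short} for $t\leqslant1$, this proves part (2) of Theorem~\ref{t.main}.

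\section{Semisimple groups and locally symmetric spaces}\label{s.sharp}

In this section $G=S$, the lattice $\Gamma=\Lambda$ is standard and non-uniform, and $L$ is canonical. We give $\fa\subset\mathfrak p$ the inner product which defines $L$.

\subsection{The heat kernel}

For $\eta\in\fa$ let $b_\eta=\langle\eta,a(\cdot)\rangle$. The usual formulas in horospherical coordinates give, at $g=g(u,a,k)$,
\begin{equation}\label{e.busemann}
\nabla b_\eta=\Ad(k^{-1})\eta,\qquad|\nabla b_\eta|=|\eta|,\qquad Lb_\eta=-2\langle\rho,\eta\rangle .
\end{equation}
Thus $a(gZ_t)$ is a Brownian motion with constant drift, and
\[
h_t(g)=\mathbb P\big(a(g)-2t\rho+\sqrt{2t}\,\xi\in\cC\big),
\]
where $\xi$ is a standard Gaussian vector in $\fa$. Put
\[
\Psi_t(a)=\frac{\dist(a-2t\rho,\cC)^2}{4t}.
\]
Enclosing $\cC$ in a half-space gives $h_t\leqslant e^{-\Psi_t(a)}$. Integrating over the part of $\cC$ within distance $\sqrt t$ of the point nearest to $a-2t\rho$ gives $h_t\geqslant c\,e^{-\Psi_t(a)-|a|/\sqrt t}$. So Theorem~\ref{t.kernel} implies
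\begin{equation}\label{e.LD}
\log p_t(\Gamma g)=-\Psi_t(a(g))+O\big((t+|a(g)|)^2\,t^{-3/2}\big),\qquad g\in\fS,\ t\geqslant t_0 .
\end{equation}

\subsection{An inequality in the chamber}

For $y\in\fa$ and $I\subset\Sigma$, let $y_I$ be the orthogonal projection of $y$ on $\fa_I$. If $y\in\cD$, then $y_I\in\cD$. Indeed, $y-y_I$ is dominant for the root system spanned by $I$, hence a nonnegative combination of $I$. So $\langle\beta,y_I\rangle\geqslant\langle\beta,y\rangle\geqslant0$ for $\beta\notin I$.

\begin{lemma}\label{l.chamber}
Let $y\in\cD$, $\lambda=1+|y|$ and $0<\varepsilon<1$. Let $I=\{\alpha\in\Sigma:\langle\alpha,y\rangle\leqslant\varepsilon\lambda\}$, and let $v$ be the point of $\cD$ nearest to $y-2\rho$. Then $\eta=\rho_I+v_I/4$ lies in $\cD\cap\fa_I$, satisfies $|\eta|\leqslant C\lambda$, and
\[
2\langle\rho,y\rangle+\tfrac14|v|^2\leqslant4|\eta|^2+C\varepsilon\lambda^2 .
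\]
\end{lemma}

\begin{proof}
Only the last inequality needs proof. Since $\cC$ is polar to $\cD$, we can write
\[
y=2\rho+v-\sum_{\beta\in\Sigma}c_\beta\beta,\qquad c_\beta\geqslant0,\quad c_\beta\langle\beta,v\rangle=0 .
\]
If $\langle\alpha,v\rangle>0$, then $c_\alpha=0$, and pairing with $\alpha$ gives $\langle\alpha,v\rangle\leqslant\langle\alpha,y\rangle$. Hence both $y$ and $v$ lie within distance $C\varepsilon\lambda$ of $\fa_I$. Pairing with $2\rho_I\in\cD$ gives $2\langle\rho_I,y\rangle\leqslant4|\rho_I|^2+2\langle\rho_I,v_I\rangle$. Therefore
\[
2\langle\rho,y\rangle+\tfrac14|v|^2\leqslant4|\rho_I|^2+2\langle\rho_I,v_I\rangle+\tfrac14|v_I|^2+C\varepsilon\lambda^2=4|\eta|^2+C\varepsilon\lambda^2 .\qedhere
\]
\end{proof}

\subsection{A sharp Hardy inequality}

\begin{lemma}\label{l.hardy}
For each sufficiently small $\varepsilon>0$ there is $t_\varepsilon$ with the following property. Let $t\geqslant t_\varepsilon$, $g\in\fS$ and $\tau=t+|a(g)|$. Then every Lipschitz function $f$ with compact support in $B(\Gamma g,\varepsilon^2\tau)$ satisfies
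\[
\frac1t\int f^2U_t\,d\mu_t\leqslant(4+C\varepsilon)\,\E_t(f)+C\varepsilon\int f^2w_t^2\,d\mu_t ,
\]
where $C$ does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
Write $g=g(u,a,k)$, and take $\lambda=\tau/t$, $I$, $v$ and $\eta$ from Lemma~\ref{l.chamber} with $y=a/t$. The function $\Psi_t$ is convex, with value $t|v|^2/4$ and gradient $v/2$ at $a$. Let $B=B(\Gamma g,\varepsilon^2\tau)$, and assume $t\geqslant\max(t_0,\varepsilon^{-4})$. By \eqref{e.dist}, $w_t\asymp\lambda$ on $B$. By Lemma~\ref{l.log}, $|\nabla\log p_t|\leqslant C\lambda$ at distance $O(\tau)$ from $o$.

\emph{Step 1: the potential.} By \eqref{e.siegel} and \eqref{e.diam}, a ball of fixed large radius about $\Gamma g$ has volume at least $ce^{-2\langle\rho,a\rangle}$. So \eqref{e.kappa} gives $\log\kappa\leqslant2\langle\rho,a\rangle+C\varepsilon^2\tau$ on $B$. By \eqref{e.LD}, $-\log p_t\leqslant\Psi_t(a)+C\varepsilon^2\lambda\tau$ on $B$. Lemma~\ref{l.chamber} now gives
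\begin{equation}\label{e.pot}
U_t/t\leqslant4|\eta|^2+C\varepsilon\lambda^2\qquad\text{on }B .
\end{equation}
This proves the lemma if $\eta=0$. From now on let $\eta\neq0$ and $\theta=\eta/|\eta|$.

\emph{Step 2: averaging over $N_I$.} Put
\[
q(h)=\int_{(\Gamma\cap N_I)\backslash N_I}p_t(\Gamma nh)\,dn,\qquad h\in G .
\]
Suppose that $\gamma\in\Gamma$ identifies two points of $gB_{\varepsilon^2\tau}$. Then $d(g,\gamma g)\leqslant2\varepsilon^2\tau$, while $\langle\alpha,a\rangle>\varepsilon\tau$ for $\alpha\notin I$. For small $\varepsilon$ and large $t$, Lemma~\ref{l.red}(b) shows that $\gamma\in Q_I$ and that $\gamma$ preserves $b_\eta$. Since $\gamma$ normalizes $N_I$ and $\Gamma\cap N_I$, it also preserves $q$. Thus $b_\eta$ and $q$ descend to smooth functions on $B$.

Each root of $N_I$ is at least $\varepsilon\tau$ at $a$. For $h\in gB_{\varepsilon^2\tau}$ and $n$ in a fixed compact subset of $N_I$, it follows that
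\[
\|\Ad(h^{-1})\log n\|\leqslant Ce^{C\varepsilon^2\tau-\varepsilon\tau}.
\]
Hence $d(h,nh)\leqslant Ce^{-c\varepsilon\tau}$. With the gradient bound for $\log p_t$, we get for large $t$
\begin{equation}\label{e.ratio}
e^{-\varepsilon}\leqslant p_t/q\leqslant e^{\varepsilon}\qquad\text{on }B .
\end{equation}

\emph{Step 3: the derivative of $q$.} The element $\exp(s\theta)$ is central in $Q_I/N_I$. By \eqref{e.busemann}, every smooth left $N_I$-invariant function $F$ therefore satisfies
\begin{equation}\label{e.flow}
\nabla b_\theta\cdot\nabla F(h)=\frac d{ds}\Big|_{s=0}F(\exp(s\theta)h).
\end{equation}
The left action of $\exp(s\theta)$ on $N_I\backslash G$ commutes with $L$ and adds $s$ to $b_\theta$. It identifies $N_I\backslash G$ with a product $\R\times Y$ whose first coordinate is $s=b_\theta$. By \eqref{e.busemann} and \eqref{e.flow}, in these coordinates
\[
L=\partial_s^2-2\langle\rho,\theta\rangle\partial_s+L_Y,
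\]
where $L_Y$ acts on $Y$ alone. The function $q$ is obtained by applying $P_{t-1}$ to a bounded positive function on $N_I\backslash G$. So, as a function of $s$, it is a mixture of Gaussian densities of variance $2(t-1)$. For fixed $h$, the function $\phi(s)=\log q(\exp(s\theta)h)$ thus satisfies $\phi''\geqslant-1/t$.

Let $h=gz$ with $|z|<\varepsilon^2\tau$, and put $g_s=g(u,a+s\theta,k)\in\fS$ for $0\leqslant s\leqslant\varepsilon\tau$. Since $\exp(s\theta)g\in N_Ig_s$, we have $\phi(s)=\log q(g_sz)$. By \eqref{e.diam}, the points $\Gamma ng_sz$ with $n\in N_I$ lie within distance $C+\varepsilon^2\tau$ of $\Gamma g_s$. So \eqref{e.LD} gives
\[
\phi(s)=-\Psi_t(a+s\theta)+O(\varepsilon^2\lambda\tau).
\]
Taking $s=\varepsilon\tau$ and using the convexity of $\Psi_t$, we obtain
\[
\phi'(0)\leqslant\frac{\phi(s)-\phi(0)}s+\frac s{2t}\leqslant-\tfrac12\langle v,\theta\rangle+C\varepsilon\lambda .
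\]
By \eqref{e.flow}, this means that $\nabla b_\eta\cdot\nabla\log q\leqslant-\frac12\langle v,\eta\rangle+C\varepsilon\lambda^2$ on $B$.

\emph{Step 4: integration by parts.} Expanding $\int|\nabla f-f\nabla b_\eta|^2q\,dx\geqslant0$ gives
\begin{align*}
\int|\nabla f|^2q\,dx&\geqslant\int f^2\big(-Lb_\eta-\nabla b_\eta\cdot\nabla\log q-|\eta|^2\big)q\,dx\\
&\geqslant\big(2\langle\rho+v/4,\eta\rangle-|\eta|^2-C\varepsilon\lambda^2\big)\int f^2q\,dx .
\end{align*}
The last bracket equals $|\eta|^2-C\varepsilon\lambda^2$. Combining this with \eqref{e.ratio} and \eqref{e.pot} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{t.sharp}}

The lower bound is Proposition~\ref{p.lower}(b). For the upper bound, fix a small $\varepsilon$ and let $t$ be large. For each cusp and each integer $j\geqslant0$, choose a $c\varepsilon^22^jt$-net in the shell
\[
\{a\in\cD:2^jt\leqslant t+|a|<2^{j+1}t\},
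\]
with a number of points bounded in terms of $\varepsilon$ only. We obtain points $g_i\in\fS$ and numbers $\tau_i=t+|a(g_i)|$. By \eqref{e.diam}, the balls $B(\Gamma g_i,\varepsilon^2\tau_i/2)$ cover $M$. By \eqref{e.dist}, the balls of twice these radii overlap with multiplicity at most $C_\varepsilon$. Hence there are Lipschitz functions $\chi_i$, compactly supported in the larger balls, such that
\[
\sum_i\chi_i^2=1,\qquad\sum_i|\nabla\chi_i|^2\leqslant C_\varepsilon t^{-2}.
\]
For $f\in C_c^\infty(M)$ we have $\sum_i\E_t(\chi_if)=\E_t(f)+\int f^2\sum_i|\nabla\chi_i|^2d\mu_t$. Apply Lemma~\ref{l.hardy} to each $\chi_if$, sum over $i$, and use \eqref{e.U} and \eqref{e.ent}. For all sufficiently large $t$ we get
\[
\Ent_{\mu_t}(f^2)\leqslant(4+C\varepsilon)t\,\E_t(f)+C\varepsilon t\,\mu_t(f^2).
\]
By Proposition~\ref{p.poincare}, $\CP(t)\leqslant C$. So \eqref{e.rothaus} gives $\limsup_{t\to\infty}\CL(t)/t\leqslant4+C\varepsilon$, and we let $\varepsilon\to0$.

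The heat kernel measure of $\Gamma\backslash G/K$ is the image of $\mu_t$, and the upper bound for it follows by restricting to $K$-invariant functions. The Riemannian distance to the base point differs from $|x|$ by a bounded amount. The proof of Proposition~\ref{p.lower}(b) therefore gives the lower bound $4t$ on $\Gamma\backslash G/K$ as well.\qed

\section{Hyperbolic manifolds}\label{s.hyp}

\subsection{An upper bound in terms of the return probability}

\begin{proposition}\label{p.return}
For every discrete subgroup of a connected unimodular Lie group and all $t\geqslant1$,
\[
\CP(t)\leqslant Ct^2/p_t(o),\qquad\CL(t)\leqslant Ct^3/p_t(o).
\]
\end{proposition}

\begin{proof}
The function $s\mapsto p_s(o)$ is nonincreasing by the spectral theorem. For $1\leqslant s\leqslant t-2$, Lemma~\ref{l.log} and \eqref{e.harnack} give
\[
p_t(y)\geqslant\int_{B(o,1)}p_{t-s-1}(z)\,p_{s+1}(z,y)\,dz\geqslant c\,p_t(o)\,p_s(y).
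\]
For $\max(1,t-2)\leqslant s\leqslant t$, the inequality $p_t\geqslant cp_t(o)p_s$ follows from \eqref{e.harnack} and $p_t(o)\leqslant C$. Fix $f\in C_c^\infty(M)$ and put $\Theta=\E_t(f)/p_t(o)$. Then $\E_s(f)\leqslant C\Theta$ for $1\leqslant s\leqslant t$.

Let $F=f-\mu_1(f)$ and $V(s)=\mu_s(F^2)$. By \eqref{e.short}, $V(1)\leqslant C\Theta$. By Lemma~\ref{l.log} and \eqref{e.U},
\[
V'(s)=-2\int F\,\nabla f\cdot\nabla\log p_s\,d\mu_s\leqslant C\,\Theta^{1/2}\big(\Theta+V(s)\big)^{1/2}.
\]
Hence $\Var_{\mu_t}(f)\leqslant V(t)\leqslant Ct^2\Theta$. The bound on $\CL$ follows from \eqref{e.LSvsP}.
\end{proof}

We have $t^{-1}\log p_t(o)\to-\lambda_0$. This follows from the spectral theorem, because $p_{t+2}(o)=\langle P_tp_1,p_1\rangle$ and a multiple of $p_1$ dominates any given function in $C_c(M)$. The first assertion of Theorem~\ref{t.rate} is proved.

\subsection{Fuchsian and Kleinian groups}

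Let $G$ and $\Gamma$ be as in the second part of Theorem~\ref{t.rate}, so that $M$ is the oriented frame bundle of $\Gamma\backslash\mathbb H^n$. Replacing $f$ by $(\int_Kf(xk)^2dk)^{1/2}$ preserves the $L^2(dx)$ norm and does not increase $\int|\nabla f|^2dx$. So $\lambda_0$ is also the bottom of the spectrum of $\Gamma\backslash\mathbb H^n$. Its expression in terms of $\delta(\Gamma)$ is the Elstrodt--Patterson--Sullivan formula \cite{Sullivan}. Since $2\CP\leqslant\CL$, it remains to prove that
\begin{equation}\label{e.exp}
\CP(t)\geqslant c\,e^{\lambda_0t}\qquad\text{for large }t .
\end{equation}

Suppose first that the limit set of $\Gamma$ is the whole sphere. Then $\Gamma$ is a lattice, or $n=3$ and $\Gamma$ is geometrically infinite. In both cases $\lambda_0=0$. In the second case this is Canary's theorem \cite{Canary} combined with tameness \cite{Agol,CG}. Now \eqref{e.exp} is Proposition~\ref{p.lower}(a).

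Otherwise, some point of the sphere has a neighborhood $\mathcal O$ in the closed ball model which is disjoint from its nontrivial $\Gamma$-translates. Choose a smooth function $F$ on the closed ball, supported in $\mathcal O$, which equals $1$ near one boundary point and $-1$ near another. Then $f=\sum_\gamma F\circ\gamma$ defines a bounded $K$-invariant function on $M$.

Hyperbolic Brownian motion converges to a boundary point whose law has full support. So $\{f=1\}$ and $\{f=-1\}$ both have $\mu_t$-measure at least $c$ for large $t$, and $\Var_{\mu_t}(f)\geqslant c$. At distance $r$ from the origin, the hyperbolic gradient of $F$ is $O(e^{-r})$ and the sphere has area $O(e^{(n-1)r})$. Hence $|\nabla f|\in L^4(M,dx)$, and
\[
\E_t(f)\leqslant\|\nabla f\|_{L^4}^2\,\|p_t\|_{L^2}\leqslant Ce^{-\lambda_0t}.
\]
This proves \eqref{e.exp} and completes the proof of Theorem~\ref{t.rate}.\qed

Taking $\Gamma=\{e\}$ and $n=2$ gives $\CL(t)=e^{t/4+o(t)}$ on $\mathrm{PSL}_2(\R)$. By Theorem~\ref{t.sharp}, the constant is $(4+o(1))t$ on its quotient by any non-uniform lattice, and by Theorem~\ref{t.main} it is bounded on its quotient by any uniform lattice.

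\end{document}
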